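# Explosive Posterior Roots in High-Dimensional Bayesian Vector Autoregressive Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Forecasts and impulse responses from a Bayesian vector autoregression (VAR) are computed by running posterior draws forward in time, so it matters whether the draws are stable. We study this question under the conjugate matrix normal prior, when the dimension $p$ is proportional to the sample size $n$. The number of explosive roots of a draw concentrates around an explicit quantity that depends on the data only through the roots of the Yule–Walker fit. This result requires no model for the data. With $d$ lags, weak shrinkage, and a flat prior on the error covariance, a draw has at least $\{(d+2)p-n\}/2-o(n)$ explosive roots, even for white noise. For stable Gaussian data, we prove that the posterior probability of stability jumps from one to exponentially small at a sharp threshold. We compute the threshold in closed form for white noise and for a common first-order coefficient. When that coefficient is $0.9$, stability requires about $13.8$ observations per series.

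**KEYWORDS:** Matrix normal prior; Phase transition; Random matrices; Stationarity; Vector autoregressive models

## 1. Introduction

Large Bayesian VAR models are a standard tool in macroeconomics. Their usual priors do not enforce stability, and explosive draws are often discarded (e.g., Cogley and Sargent 2005). Heaps (2023) explained why this is likely to be inefficient in large models, and constructed priors supported on the stable region.

Ghosh, Khare, and Michailidis (2019), henceforth GKM, studied a stable true VAR together with an unrestricted matrix normal prior. They proved posterior consistency in operator norm for $p=o(n)$. In that regime, a stability margin of the truth passes to the posterior. Their Lemma 2 shows that consistency fails when $p=\gamma n$ and the true transition matrix is $\alpha I_p$. We ask what the posterior believes about the dynamics in this second regime. *Is a posterior draw still stable, and if not, how many of its roots are explosive?*

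Posterior distributions of VAR roots were considered by Geweke (1990). Onatski and Uhlig (2012) showed that fitted roots approach the unit circle as the lag order grows. Costa et al. (2026) used Gaussian approximations to assess how well the distance to instability can be estimated in large Ornstein–Uhlenbeck models. We know of no result on the posterior probability of stability when $p$ is proportional to $n$.

The closest mathematical work concerns non-Hermitian random matrices. Haagerup and Larsen (2000) computed limiting log-determinants for bi-invariant models, and Ho and Zhong (2025) treated additive deformations of them. Fyodorov and Khoruzhenko (2007) obtained one-dimensional integrals for second moments of determinants, and asked when these moments give the typical value. Spectral edges and outliers of deformed models were studied by Bordenave and Capitaine (2016) and Bousseyroux and Potters (2026), where the edge is located through the Frobenius norm of a resolvent. Our Lemma 1 and the proof of Theorem 2 adapt these ideas. A posterior draw, however, is a block companion matrix whose mean and noise covariances all come from one time series.

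It is this dependence that makes the problem solvable. Lagged Gram matrices are nearly block Toeplitz, which gives the log-determinant a reflection property across the unit circle. As a result, the eigenvectors and covariance matrices drop out. Under the prior of GKM with weak shrinkage, the number of explosive roots is

$$
\frac1{4\pi}\int_{-\pi}^{\pi}\Bigg(\sum_{j=1}^{dp}\frac{1-|\mu_j|^2}{|1-e^{i\theta}\mu_j|^2}-(n-2p)\Bigg)_+d\theta+o(n),
$$

where the $\mu_j$ are the Yule–Walker roots.

Section 2 describes the model. Section 3 states the counting formula and the phase transition, and Section 4 gives explicit thresholds. Section 5 concludes. Proofs are in the appendices.

### 1.1. Notation

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $s_1\ge s_2\ge\cdots$ for singular values. A prime denotes the transpose and a star the conjugate transpose. The variable $w$ ranges over the unit circle, and $\langle\cdot\rangle$ is the uniform average over $w$. Positive constants $c,C$ do not depend on $n$ and may change between lines. Throughout, $d$ is fixed and $N=dp$.

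## 2. Model Formulation

Given observations $\mathcal Y=(X^0,\dots,X^{n+d-1})$ in $\mathbb R^p$, consider the model

$$
X^t=\sum_{i=1}^dA_iX^{t-i}+\varepsilon^t,\qquad \varepsilon^t\overset{\rm iid}\sim\mathcal N_p(0,\Sigma),\qquad \Phi'=[A_1\ \cdots\ A_d].
$$

The nonhierarchical prior of GKM is

$$
\Phi\mid\Sigma\sim\mathcal{MN}_{N\times p}(O,U^{-1},\Sigma),\qquad\pi(\Sigma)\propto1. \tag{1}
$$

Let $Z$ be the $n\times(d+1)p$ matrix with rows $((X^t)',\dots,(X^{t-d})')$, $d\le t<n+d$. Put

$$
M=\frac{Z'Z+\operatorname{diag}(O,U)}n=\begin{pmatrix}M_{00}&M_{01}\\M_{10}&\Gamma\end{pmatrix},\qquad
\hat\Phi=\Gamma^{-1}M_{10},\qquad S=M_{00}-M_{01}\hat\Phi. \tag{2}
$$

By Lemma 1 of GKM, for $n>2p$ the posterior $\Pi_n(\cdot\mid\mathcal Y)$ is

$$
\Phi\mid\Sigma,\mathcal Y\sim\mathcal{MN}_{N\times p}(\hat\Phi,(n\Gamma)^{-1},\Sigma),\qquad
\Sigma\mid\mathcal Y\sim\text{Inverse-Wishart}(nS,\nu), \tag{3}
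$$

with $\nu=n-p-1$. To cover other common priors, we allow any integer $\nu$ and any $U\succeq O$ in (3). We write

$$a=\nu-p+1,$$

so that $a=n-2p$ under (1).

### 2.1. Stability and the Root Profile

Let $E(z)=(zI_p,\dots,z^dI_p)'$ and $\mathcal A(z)=I_p-\Phi'E(z)$. Then $\det\mathcal A(z)=\prod_{j=1}^N(1-z\lambda_j)$, where the *roots* $\lambda_j$ are the eigenvalues of the companion matrix $F$ of $\Phi$.

**Definition 1.** The matrix $\Phi$ is *stable* if all $|\lambda_j|<1$. Its number of *explosive roots* is $K(\Phi)=\#\{j:|\lambda_j|>1\}$.

Extend the series by zero outside the sample. This adds $2d$ rows to $Z$. Let $\tilde M$ be the Gram matrix of the extended $Z$, divided by $n$, and define $\tilde\Gamma,\tilde\Phi,\tilde S$ from it as in (2). Then $\tilde\Phi$ is the Yule–Walker estimate. Its roots $\mu_1,\dots,\mu_N$ lie in the open unit disc (Whittle 1963; see also Lemma 3).

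**Definition 2.** The *root profile* of the data is

$$
D_n(z)=\sum_{j=1}^N\operatorname{Re}\frac{1+z\mu_j}{1-z\mu_j},\qquad|z|\le1 .
$$

On the unit circle each summand is a Poisson kernel. Hence $D_n>0$ and $\langle D_n\rangle=N$. The profile is large at frequencies near which many persistent roots gather.

## 3. Explosive Roots and Posterior Stability

### 3.1. Assumptions for the Counting Formula

*Assumption A1.* $p/n\to\gamma\in(0,1/(d+1))$, and $a/n$ has a finite positive limit.

*Assumption A2.* $\|U\|=o(n)$.

*Assumption A3.* $n^{-1}\sum_j\log^2s_j(Z'Z/n)\le C_0$ for a fixed $C_0$.

The condition on $a$ is automatic under (1). Assumption A2 is the one made in Lemma 2 of GKM. Assumption A3 is a deterministic condition on the data, and it allows a very large condition number. It holds with high probability for the stable Gaussian processes of Section 3.2, and also for their partial sums, which have $p$ unit roots (see Lemma 4 and the remark after it).

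**Theorem 1 (Number of explosive roots).** Suppose A1 and A2 hold, and put

$$
\kappa_n=\tfrac12\big\langle(D_n(w)-a)_+\big\rangle .
$$

For every $\epsilon>0$ there is $c>0$ such that, for all large $n$ and all data satisfying A3,

$$
\Pi_n\big(|K(\Phi)-\kappa_n|>\epsilon n\mid\mathcal Y\big)\le e^{-cn}.
$$

The proof is in Appendices A and B. Since $\langle D_n\rangle=N$, we always have $\kappa_n\ge(N-a)/2$. This gives a bound in which the data do not appear.

**Corollary 1 (Instability for all data).** Under the prior (1) and A1–A3,

$$
\Pi_n\Big(K(\Phi)\ge\tfrac12\{(d+2)p-n\}-\epsilon n\ \Big|\ \mathcal Y\Big)\ge1-e^{-cn}.
$$

In particular, if $\gamma>1/(d+2)$, rejection sampling needs exponentially many draws on average to find a stable one.

*Remark.* The diffuse prior $\pi(\Phi,\Sigma)\propto|\Sigma|^{-(p+1)/2}$ gives (3) with $U=O$ and $\nu=n-dp$. For this prior, $d+2$ is replaced by $2d+1$ in Corollary 1. With twelve lags, the bound applies up to $25$ observations per series.

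### 3.2. Assumptions for the Phase Transition

When $\kappa_n=0$, Theorem 1 still allows $o(n)$ explosive roots. To exclude them, we use a model for the data.

*Assumption B1.* Under $\mathbb P_0$, the data come from a stationary centered Gaussian VAR($d$) with parameters $(\Phi_0,\Sigma_0)$ and polynomial $\mathcal A_0$, and

$$
\sup_{|z|\le1}\big(\|\mathcal A_0(z)\|+\|\mathcal A_0(z)^{-1}\|\big)+\|\Sigma_0\|+\|\Sigma_0^{-1}\|\le C.
$$

This is stability with a uniform margin. No sparsity or symmetry is required.

**Theorem 2 (Sharp transition).** Suppose A1, A2, and B1 hold, and let $\epsilon>0$. There are $c>0$ and events of $\mathbb P_0$-probability tending to one on which the following hold.

(a) If $\max_wD_n(w)\le a-\epsilon n$, then $\Pi_n(\Phi\text{ is stable}\mid\mathcal Y)\ge1-o(1)$.

(b) If $\max_wD_n(w)\ge a+\epsilon n$, then $\Pi_n(K(\Phi)\le cn\mid\mathcal Y)\le e^{-cn}$.

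The proof is in Appendix C. Away from the threshold, a typical draw therefore has either no explosive roots or a positive fraction of them. The criterion can be checked before any posterior sampling.

## 4. Explicit Thresholds

We call $\gamma_c$ the *critical ratio* if $\Pi_n(\Phi\text{ is stable}\mid\mathcal Y)$ tends in probability to one for $\gamma<\gamma_c$ and to zero for $\gamma>\gamma_c$.

**Theorem 3 (Critical ratios).** Consider the prior (1) under A1, A2, and B1.

(i) If $\Phi_0=O$, then $\gamma_c=1/(d+2)$ and $\kappa_n=\frac12\{(d+2)p-n\}_++o_{\mathbb P_0}(n)$.

(ii) If $d=1$ and $\Phi_0=\alpha I_p$ with $0<\alpha<1$, then $1/\gamma_c$ is the unique solution $x>3$ of

$$
\frac{(x-2)(3x^2-9x+4)}{x+1}=\Big(\frac{1+\alpha}{1-\alpha}\Big)^2. \tag{4}
$$

The proof is in Appendix D. Part (i) shows that Corollary 1 is sharp for every $d$. Part (ii) is the model of Lemma 2 of GKM. Its posterior is inconsistent for every $\gamma\in(0,1/2)$, but it remains stable up to $\gamma_c$. As $\alpha\to1$, we have $1/\gamma_c\sim2/\{\sqrt3(1-\alpha)\}$.

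**Table 1.** Observations per series needed for a stable posterior, computed from (4).

| $\alpha$ | 0 | 0.5 | 0.8 | 0.9 | 0.99 |
|---|---|---|---|---|---|
| $1/\gamma_c$ | 3 | 4.3 | 7.9 | 13.8 | 117.9 |

## 5. Discussion

A correctly specified conjugate posterior can be exponentially confident that stable data are explosive. The prior on the error covariance, usually treated as a nuisance, helps to decide when this happens. Replacing $\pi(\Sigma)\propto1$ in (1) by $|\Sigma|^{-(p+1)/2}$ gives $a=n-p+1$. This removes the data-free obstruction throughout the range of A1, although persistent data can still push $D_n$ above $a$.

The closed form needs A2, so it does not cover shrinkage of order $n$ or the hierarchical priors of GKM. Lemma 1 below does apply to any conjugate posterior satisfying A1, whatever its mean and scale matrices. The behavior at the threshold itself remains open.

## Appendix A: Log-Determinants of Matrix-$t$ Perturbations

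Let $G$ be a $p\times N$ standard Gaussian matrix. Let $L$ be an independent upper triangular Bartlett factor, so that $L'L\sim\text{Wishart}_p(I,\nu)$. Its entries are independent, with $L_{ii}\sim\chi_{\nu-i+1}$ and standard normal entries above the diagonal.

**Lemma 1.** Assume A1. For complex $\Lambda$ ($p\times p$) and $H$ ($N\times p$) with $\Lambda^*\Lambda+H^*H\succ O$, put

$$
\xi=\log|\det(\Lambda-L^{-1}GH)|^2,\qquad
\Psi=\max_{0\le u<1}\{\log\det(\Lambda^*\Lambda+uH^*H)+a\log(1-u)\}.
$$

For every $\epsilon>0$ there is $c>0$ such that $\mathbb E(|\xi-\Psi|-\epsilon n)_+\le e^{-cn}$ for large $n$, uniformly in $\Lambda$ and $H$.

*Proof.* Multiplying $\Lambda$ and $H$ on the right by a common invertible matrix leaves $\xi-\Psi$ unchanged. So assume $\Lambda^*\Lambda+H^*H=I$.

*Step 1: the second moment.* The law of $L^{-1}G$ is invariant under sign changes of rows and columns, so its distinct minors are orthogonal in $L^2$. The inverse of a $k\times k$ principal submatrix of $(L'L)^{-1}$ is $\text{Wishart}_k(I,a+k-1)$. A $k\times k$ minor of $L^{-1}G$ therefore has second moment

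$$
\frac{k!}{(a-2)(a-1)\cdots(a+k-3)}=(a-3)\int_0^1u^k(1-u)^{a-4}du .
$$

Write $q(u)=\det(\Lambda^*\Lambda+uH^*H)$. The Cauchy–Binet formula gives, first for invertible $\Lambda$ and then by continuity,

$$
\mathbb Ee^\xi=(a-3)\int_0^1q(u)(1-u)^{a-4}du .
$$

The function $q$ is nondecreasing. Integrating to the right of the maximizer in $\Psi$ gives $\mathbb Ee^\xi\ge e^\Psi$. Also $q'/q\le p/u$, so the integrand attains its maximum at some $u\le p/(p+a-4)$. Hence

$$
e^\Psi\le\mathbb Ee^\xi\le Cne^\Psi. \tag{5}
$$

*Step 2: regularization.* Let $\Theta=(L\Lambda-GH)/\sqrt n$. For fixed $\eta\in(0,1]$ put

$$
\xi_\eta=\log\det(\Theta\Theta^*+\eta^2I)-\log\det(L'L/n)\ \ge\ \xi .
$$

The first term is $1/\eta$-Lipschitz in $(L,G)$. The negative log-density of $(L,G)$ has Hessian at least $I$ on its convex support. Every $1$-Lipschitz $f$ therefore satisfies $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{t^2/2}$ (Bobkov and Ledoux 2000).

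Up to a constant, the second term is a sum of $p$ independent log-chi-square variables with at least $a$ degrees of freedom. Its centered cumulant generating function is $O(p/a)$ on $[-2,2]$.

By Cauchy–Schwarz, $\mathbb Ee^{\pm(\xi_\eta-\mathbb E\xi_\eta)}\le C_\eta$. Together with (5), this gives

$$
\mathbb Ee^{\xi-\Psi}\le Cn,\qquad\mathbb Ee^{\Psi-\xi_\eta}\le C_\eta^2. \tag{6}
$$

*Step 3: removing the regularization.* The difference $\xi_\eta-\xi$ depends only on the singular values of $\Theta$. We may therefore multiply $[L\ G]$ on the left by an independent Haar orthogonal matrix. The first block $L_1$ then has density proportional to $|\det L_1|^{a-1}e^{-\|L_1\|_F^2/2}$, and the second remains independent and Gaussian. Given the other rows, a row $x'$ of the rotated matrix has independent coordinates in a suitable orthonormal basis. One coordinate is $\pm\chi_a$ and the others are standard normal.

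Let $\delta$ be the distance from the corresponding row of $\Theta$ to a subspace of codimension at least $j$ that is determined by the other rows. Then $n\delta^2=x'\frac12(\mathcal P+\bar{\mathcal P})x$ for a complex orthogonal projection $\mathcal P$ of rank at least $j$. This real quadratic form dominates $\mathcal P/2$, so it has at least $j$ eigenvalues that are at least $1/2$.

For $j\ge2$, it follows that $2n\delta^2$ stochastically dominates $\chi^2_{j-1}$. For $j=1$, it dominates the square of a variable with bounded density. In both cases,

$$
\mathbb E(\delta^{-1/2}\mid\text{other rows})\le C(n/j)^{1/4}. \tag{7}
$$

Let $k=\lceil\tau n\rceil$ for a small $\tau>0$. Write $\theta_i$ for the rows of $\Theta$, and $\Theta_1$ for the matrix of its first $p-k$ rows. For $i\le p-k$, let $\delta_i$ be the distance from $\theta_i$ to the span of the other rows of $\Theta_1$. For $i>p-k$, let $\delta_i$ be its distance to the span of the preceding rows. Fischer's inequality and the identity $\operatorname{tr}(\Theta_1\Theta_1^*)^{-1}=\sum_{i\le p-k}\delta_i^{-2}$, used in the same way by Tao and Vu (2010), give

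$$
\xi_\eta-\xi\le\eta^2\sum_{i\le p-k}\delta_i^{-2}+\sum_{i>p-k}\log\frac{1+\|\theta_i\|^2}{\delta_i^2}=:\Xi_1+\Xi_2 .
$$

The conditional mean of $\|\theta_i\|^2$ is bounded. Cauchy–Schwarz and successive conditioning with (7) yield $\mathbb Ee^{\Xi_2/8}\le C^k(n^k/k!)^{1/8}$. Choose $\tau$ so that this is at most $e^{\epsilon n/16}$.

For $i\le p-k$, the variable $\delta_i^{-2}$ is stochastically dominated by $2n/\chi_k^2$. Hence $\mathbb E(\delta_i^{-2}-4/\tau)_+\le e^{-cn}$. Choose $\eta^2\le\epsilon\tau/4$. Then $\mathbb E(\Xi_l-\epsilon n)_+\le e^{-cn}$ for $l=1,2$. With (6), this proves the lemma with $3\epsilon$ in place of $\epsilon$. ∎

## Appendix B: Proof of Theorem 1

A draw from (3) can be written as $\Phi'=\hat\Phi'+S^{1/2}L^{-1}G\Gamma^{-1/2}$. Therefore

$$
\det\mathcal A(z)=\det(\Lambda-L^{-1}GH),\qquad\Lambda=S^{-1/2}\hat{\mathcal A}(z)S^{1/2},\quad H=\Gamma^{-1/2}E(z)S^{1/2}, \tag{8}
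$$

where $\hat{\mathcal A}$ is the polynomial of $\hat\Phi$. Let $\Psi(z)$ be the corresponding quantity in Lemma 1. Tildes denote the same objects built from $\tilde M$.

### B.1. Reduction to the Yule–Walker Fit

Consider sequences of matrices $\Omega$ with dimensions $O(n)$. Call such a sequence *tame* if $\sum_j(\log^+s_j(\Omega))^2=O(n)$. Call it *negligible* if $s_{\lceil\delta n\rceil}(\Omega)\to0$ for every $\delta>0$. A tame sequence satisfies $s_{\lceil\delta n\rceil}\le C_\delta$.

By the Weyl inequalities for singular values, sums, products, and submatrices of tame matrices are tame. Likewise, sums and submatrices of negligible matrices are negligible, as are their products with tame matrices.

Suppose that $\Omega_1^{\pm1}$ and $\Omega_2^{\pm1}$ are tame and $\Omega_1-\Omega_2$ is negligible. Then $\Omega_1^{-1}-\Omega_2^{-1}$ is negligible, and

$$
\log|\det\Omega_1|-\log|\det\Omega_2|=o(n). \tag{9}
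$$

Indeed, all but $o(n)$ singular values of $\Omega_1\Omega_2^{-1}$ are $1+o(1)$. The others contribute $o(n)$ by Cauchy–Schwarz.

**Lemma 2.** For fixed $r>0$, $\sup_{|z|=r}|\Psi(z)-\tilde\Psi(z)|=o(n)$, uniformly over data satisfying A3.

*Proof.* Take arbitrary sequences of datasets and of points $z$. The matrix $\tilde M-Z'Z/n$ is positive semidefinite, with rank at most $2d$ and norm at most $C\|Z'Z/n\|$. By A2 and A3, $M^{\pm1}$ and $\tilde M^{\pm1}$ are tame and $M-\tilde M$ is negligible.

Interlacing and the identity $S^{-1}=(M^{-1})_{00}$ show that $\Gamma^{\pm1}$, $S^{\pm1}$, and $\hat\Phi$ are tame. Their Yule–Walker versions are also tame, and the differences are negligible. Now

$$
\det(\Lambda^*\Lambda+uH^*H)=\det S\cdot\det(\hat{\mathcal A}^*S^{-1}\hat{\mathcal A}+uE^*\Gamma^{-1}E).
$$

For $u\ge\tau>0$, the last matrix has a tame inverse, because $E^*\Gamma^{-1}E$ is a fixed multiple of a compression of $\Gamma^{-1}$. So (9) applies uniformly for $u\in[\tau,1)$. The determinant is nondecreasing in $u$, so restricting to this range lowers either maximum by at most $a|\log(1-\tau)|$. Let $\tau\to0$. ∎

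### B.2. Structure of the Yule–Walker Fit

Put $B=(I_p,O,\dots,O)'$ and

$$
A=\tilde\Gamma^{-1/2}\tilde F\tilde\Gamma^{1/2},\qquad P=\tilde\Gamma^{-1/2}B\tilde S^{1/2},\qquad Q=PP'.
$$

**Lemma 3.** We have $I-AA'=Q$ and $\|A^d\|<1$. For every $\delta>0$ there is an integer $m$ such that $\|A^m\|_F^2\le\delta n$ for all large $n$ and all data satisfying A3.

*Proof.* Let $x_t$ stack $X^t,\dots,X^{t-d+1}$ for the zero-extended series, and write $x_t=\tilde Fx_{t-1}+Be_t$. Summing over $t\in\mathbb Z$, we have

$$
\sum x_tx_t'=n\tilde\Gamma,\qquad\sum e_tx_{t-1}'=O,\qquad\sum e_te_t'=n\tilde S .
$$

Hence $\tilde\Gamma=\tilde F\tilde\Gamma\tilde F'+B\tilde SB'$, which is the first claim. Iterating gives $I-A^d(A^d)'=\mathcal K\mathcal K'$, where

$$
\mathcal K=\tilde\Gamma^{-1/2}\,[B,\tilde FB,\dots,\tilde F^{d-1}B]\,(I_d\otimes\tilde S^{1/2}).
$$

The middle factor is tame and block triangular, with $d$ identity blocks on its diagonal. So $\mathcal K^{-1}$ exists and is tame. In particular, $\|A^d\|<1$.

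The terms $\|A^{jd}\mathcal K\|_F^2=\|A^{jd}\|_F^2-\|A^{(j+1)d}\|_F^2$ are nonincreasing in $j$ and sum to at most $N$. Thus $\|A^{ld}\mathcal K\|_F^2\le N/l$. All but $\delta n/2$ singular values of $\mathcal K$ exceed some $c_\delta>0$. Since $\|A\|\le1$, we obtain $\|A^{ld}\|_F^2\le\delta n/2+N/(lc_\delta^2)$. Take $l$ large. ∎

The companion structure gives $(I-z\tilde F)E(z)=zB\tilde{\mathcal A}(z)$, and hence $\tilde H\tilde\Lambda^{-1}=z(I-zA)^{-1}P$. Also $\det\tilde\Lambda=\det(I-zA)$. By Sylvester's determinant identity and continuity,

$$
\det(\tilde\Lambda^*\tilde\Lambda+u\tilde H^*\tilde H)=\det\{(I-zA)(I-zA)^*+u|z|^2Q\}.
$$

Substitute $z=rw$, $AA'=I-Q$, and $\beta=r(1-u)$. For every $r>0$, this gives

$$
\tilde\Psi(rw)=(N-a)\log r+\max_{0<\beta\le r}f(r+r^{-1},\beta), \tag{10}
$$

where

$$
f(t,\beta)=\log\det(tI-wA-\bar wA'-\beta Q)+a\log\beta .
$$

Formula (10) is the reflection property. The radii $r$ and $1/r$ lead to the same strictly concave function of $\beta$, maximized over different intervals.

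For $|z|\le1$ define

$$
g(z)=\|z(I-zA)^{-1}P\|_F^2,\qquad h(z)=(1-|z|^2)\|(I-zA)^{-1}\|_F^2 .
$$

Since $|z|^2Q+(1-|z|^2)I=I-|z|^2AA'$, we have

$$
g(z)+h(z)=\operatorname{Re}\operatorname{tr}\{(I+zA)(I-zA)^{-1}\}=D_n(z). \tag{11}
$$

Now let $r<1$, and evaluate $g$ and $h$ at $rw$. At $\beta=r$, the matrix in $f(r+r^{-1},\beta)$ equals $r^{-1}(I-zA)(I-zA)^*$. Hence $\partial_\beta f=(a-g)/r$ at that point, and $(r^{-1}-r)\partial_tf\le h$ for $\beta\le r$. Concavity in $\beta$ gives

$$
\tilde\Psi(w/r)-\tilde\Psi(rw)\le2(N-a)\log(1/r)+(r^{-2}-1)(a-g)_+. \tag{12}
$$

The maximizer in (10) is unique, so the envelope theorem gives

$$
r\,\partial_r\tilde\Psi(rw)\ge N-a+(a-g)_+-h. \tag{13}
$$

### B.3. Completion of the Proof

We first show that $g(rw)$ is close to $D_n(w)$ on average when $r$ is near one. By Parseval's identity,

$$
\langle h(rw)\rangle=(1-r^2)\sum_{j\ge0}r^{2j}\|A^j\|_F^2\le(1-r^{2m})N+\|A^m\|_F^2 .
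$$

Since $\sum_j|\mu_j|^{2m}\le\|A^m\|_F^2$, at most $2\|A^m\|_F^2$ roots satisfy $|\mu_j|^{2m}\ge1/2$. Each of these contributes at most $2$ to $\langle|D_n(rw)-D_n(w)|\rangle$. Every other root contributes at most $C_m(1-r)$.

By Lemma 3 and (11), for every sufficiently small fixed $s>0$ and all large $n$,

$$
\langle h(rw)\rangle+\langle|g(rw)-D_n(w)|\rangle\le\epsilon n,\qquad e^{-2s}\le r\le e^{-s}.
$$

Moreover, $N-a+\langle(a-D_n)_+\rangle=2\kappa_n$, because $\langle D_n\rangle=N$. Put $\psi(t)=\frac12\langle\tilde\Psi(e^tw)\rangle$. For $s$ small, (13) and (12) give

$$
\psi(-s)-\psi(-2s)\ge s(\kappa_n-\epsilon n),\qquad\psi(s)-\psi(-s)\le s(2\kappa_n+2\epsilon n). \tag{14}
$$

By Jensen's formula, a posterior draw satisfies

$$
J(t):=\langle\log|\det\mathcal A(e^tw)|\rangle=\sum_j(t+\log|\lambda_j|)_+ .
$$

Average the bound of Lemma 1 over $w$, and apply Markov's inequality and Lemma 2. With posterior probability at least $1-e^{-cn}$, we get $|J(t)-\psi(t)|\le s\epsilon n$ at $t=-2s,-s,s$.

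The function $J$ is convex, and its left derivative at zero is $K(\Phi)$. Therefore

$$
\frac{J(-s)-J(-2s)}s\le K(\Phi)\le\frac{J(s)-J(-s)}s-\frac{J(-s)-J(-2s)}s .
$$

By (14), $\kappa_n-3\epsilon n\le K(\Phi)\le\kappa_n+7\epsilon n$. ∎

## Appendix C: Proof of Theorem 2

Under B1, the spectral density lies between $cI$ and $CI$. Also $\mathcal A_0^{-1}$ is bounded on a fixed disc of radius greater than one. Hence the autocovariances decay geometrically, uniformly in $n$.

### C.1. Auxiliary Bounds for Gaussian Data

**Lemma 4.** Under A1 and B1, the event $\mathcal G_n=\{cI\preceq Z'Z/n\preceq CI\}$ has probability at least $1-e^{-cn}$.

*Proof.* We use a standard net argument. For unit vectors $u,v$, the variable $u'Zv$ is Gaussian with bounded variance. A union bound over nets gives $\mathbb P_0(\|Z\|>t\sqrt n)\le e^{-ct^2n}$ for $t\ge C$.

For a unit vector $v=(v_0,\dots,v_d)$, the entries of $Zv$ form a stationary Gaussian sequence with spectral density at least $c\|\sum_jv_jw^j\|^2$. By the Fejér–Riesz theorem, this squared norm is $|q(w)|^2$ for a polynomial $q$ of degree at most $d$. Factoring $q$ gives $1=\langle|q|^2\rangle\le4^d\exp\langle\log|q|^2\rangle$.

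By the Kolmogorov–Szegő formula, each entry of $Zv$ has conditional variance at least $c$ given its predecessors. Hence $\mathbb P_0(\|Zv\|\le2\tau\sqrt n)\le(C\tau)^n$. Take a union bound over a $(\tau/C)$-net of size $(C/\tau)^{(d+1)p}$. Since $(d+1)\gamma<1$, a small fixed $\tau$ suffices. ∎

*Remark.* For partial sums of such a process, differencing the rows of $Z$ gives the stationary design, apart from one row of polynomially bounded norm. The differencing matrix has norm at most $2$, and its inverse has $s_j\le Cn/j$. So $Z/\sqrt n$ is tame and its singular values are bounded below. This gives A3 with high probability.

**Lemma 5.** Under A1, A2, and B1, there is $r_0>1$ such that $\|(I-z\tilde F)^{-1}\|\le C$ for $|z|\le r_0$ on $\mathcal G_n$. With probability tending to one, the same bound holds for the companion matrix $\hat F$ of $\hat\Phi$.

*Proof.* Both companion matrices are bounded on $\mathcal G_n$, so it suffices to treat $|z|\le1$. With $x_t$ as in Lemma 3, let $v_t=x_{t+d-1}/\sqrt n$ and $V=[v_0,\dots,v_n]$. Let $\nabla$ be the $(n+1)\times(n+1)$ matrix with ones on the diagonal, $-z$ just below it, and zeros elsewhere. Put

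$$
W=V\nabla V'+I/n,\qquad R=V'W^{-1}V .
$$

The Hermitian part of $V\nabla V'$ dominates $\frac12\sum_{t=0}^{n-1}(v_t-zv_{t+1})(v_t-zv_{t+1})^*$. The quadratic form of the latter matrix at $\bar y$ is $\|Z\{(0,y)-z(y,0)\}\|^2/(2n)$, and the vector in braces has norm at least $\|y\|/d$. So $\|W^{-1}\|\le C$ on $\mathcal G_n$, and $\|W^{-1}\|\le n$ always.

The same argument applies to $(I-z\tilde F)\tilde\Gamma=\sum_{t\in\mathbb Z}(v_t-zv_{t+1})v_t'$, and proves the first claim. For the second, (2) gives

$$
(I-z\hat F)\Gamma=W-v_nv_n'+o(1)
$$

in operator norm. By the Sherman–Morrison formula, it suffices to bound $|1-R_{nn}|$ from below.

We use Gaussian integration by parts and the Poincaré inequality, as in Pastur and Shcherbina (2011). By Lemma 4 and its proof, every moment of $\|V\|$ and $\|W^{-1}\|$ is bounded. The entries of $V$ have a covariance matrix of norm $O(1/n)$, so $\operatorname{Var}R_{ts}=O(1/n)$ uniformly.

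Let $\Gamma_0(j)$ be the stationary covariance $\mathbb Ex_{t+j}x_t'$, and put $\Delta_{tl}=n^{-1}\operatorname{tr}\{\Gamma_0(t-l)'W^{-1}\}$. Integrating by parts in the first factor of $R_{ts}=v_t'W^{-1}v_s$ gives

$$
\mathbb ER_{ts}=\mathbb E\{\Delta(I-\nabla R)\}_{ts}-\frac1n\sum_l\mathbb E\big\{(W^{-1}V\nabla)_{\cdot l}'\,\Gamma_0(t-l)\,W^{-1}v_s\big\}.
$$

Geometric decay of $\Gamma_0$ and the variance bound now give, uniformly entrywise,

$$
\{I+(\mathbb E\Delta)\nabla\}\,\mathbb ER=\mathbb E\Delta+O(n^{-1/2}). \tag{15}
$$

Let $z_n\to z$. Pass to a subsequence on which the $j$th diagonal of $\mathbb E\Delta$ converges to some $\delta_j$ for every $j=t-l$. Then $|\delta_j|\le Ce^{-c|j|}$. Define

$$
\delta(w)=\sum_j\delta_jw^j,\qquad\sigma(w)=1+(1-zw)\delta(w)=\sum_j\sigma_jw^j .
$$

Both $\sum_j\Gamma_0(j)'w^j$ and the Hermitian part of $W^{-1}$ are positive semidefinite, so $\operatorname{Re}\delta(w)\ge0$. The factor $1-zw$ is zero or has positive real part. Thus $\sigma$ avoids $(-\infty,0]$, and its winding number is zero.

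A theorem of Krein (1958) states that a symbol with summable coefficients, no zeros, and winding number zero defines an invertible Toeplitz operator on bounded sequences on a half-line. It applies to $(\sigma_{j-l})_{j,l<0}$.

Pass to a further subsequence with $\mathbb ER_{n+j,n}\to\rho_j$ for every $j\le0$. The sequence $\rho$ is bounded, and (15) becomes

$$
\rho_j+\sum_{l<0}(\delta_{j-l}-z\delta_{j-l-1})\rho_l=(1-\rho_0)\delta_j,\qquad j\le0 .
$$

If $\rho_0=1$, the equations with $j<0$ force $\rho_l=0$ for all $l<0$. The equation with $j=0$ then gives $\rho_0=0$, a contradiction. Hence $|1-\mathbb ER_{nn}|\ge c$ uniformly in $|z|\le1$ for large $n$. Finally, $R_{nn}$ is uniformly Lipschitz in $z$ on $\mathcal G_n$. The variance bound on a finite net completes the proof. ∎

### C.2. A Moment Bound

**Lemma 6.** Let $T$ be a complex $N\times p$ matrix with $\|T\|_F^2\le\rho$ and $\|T\|^2\le\eta\rho$. If $\eta(2k+3)^8\le1/2$, then $\mathbb E\|T(GT)^k\|_F^2\le2\rho^{k+1}$.

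*Proof.* Expand the squared norm. Label its $2k+2$ factors $T_{j_vi_v}$ by $v=(l,e)\in\mathbb Z_{k+1}\times\{1,2\}$, with conjugation when $e=2$. Let $\tau(l,e)=(l+1,e)$. For $l<k$, the factor $v$ is followed by $G_{i_vj_{\tau v}}$.

Wick's formula gives a sum over the perfect matchings $\pi$ that pair $(k,1)$ with $(k,2)$. The constraints are $i_v=i_{\pi v}$ and $j_{\tau v}=j_{\tau\pi v}$. The sum over indices factors over the cycles formed by the two matchings $\pi$ and $\tau\pi\tau^{-1}$. A cycle with $2b$ vertices gives a trace of modulus at most $\|T\|_F^2\|T\|^{2b-2}$. So $\pi$ contributes at most $\rho^{k+1}\eta^m$, where $m=\sum(b-1)$.

At most $4m$ vertices lie on cycles with $b\ge2$. At every other vertex, $\pi v=\tau\pi\tau^{-1}v$. Moving along the two orbits of $\tau$ from $(k,1)$ and $(k,2)$, we recover $\pi$ from the exceptional vertices and their partners. Hence at most $(2k+3)^{8m}$ matchings have a given $m$. Summing the geometric series proves the claim. ∎

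### C.3. Completion of the Proof

Work on the events of Lemmas 4 and 5, where A3 holds. The $\mu_j$ are bounded away from the unit circle, so $D_n/n$ is uniformly Lipschitz. The hypothesis of (b) thus gives $\kappa_n\ge cn$, and (b) follows from Theorem 1.

For (a), note that $\hat{\mathcal A}^{-1}=B'(I-z\hat F)^{-1}B$. So $H\Lambda^{-1}$ is analytic and bounded for $|z|\le r_0$. We have

$$
\|H\Lambda^{-1}\|_F^2=\operatorname{tr}\{\Gamma^{-1}E\hat{\mathcal A}^{-1}S(\hat{\mathcal A}^{-1})^*E^*\}.
$$

Every factor and its Yule–Walker version are bounded, and they differ negligibly. By (11), the trace is $D_n(w)+o(n)$ uniformly on the unit circle. There are therefore fixed $r\in(1,r_0)$ and $\rho<1$ with $\|H\Lambda^{-1}\|_F^2\le\rho^2a$ on $|z|=r$.

Put $T(z)=H\Lambda^{-1}L^{-1}$. For a real unit vector $y$, we have $y'(L'L)^{-1}y\sim1/\chi_a^2$. Diagonalizing the real part of $(H\Lambda^{-1})^*H\Lambda^{-1}$ gives

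$$
\mathbb E\big|\|T\|_F^2-\|H\Lambda^{-1}\|_F^2/a\big|=O(n^{-1/2}).
$$

Also $\mathbb P(s_p(L)\le\sqrt\nu-\sqrt p-t)\le e^{-t^2/2}$ (Davidson and Szarek 2001). Thus $\|L^{-1}\|^2\le C/n$ with probability tending to one, and in that case $\|T\|_F^2$ is uniformly Lipschitz in $z$. By a finite net, $\|T\|_F^2\le\rho$ and $\|T\|^2\le C/n$ on all of $|z|=r$, with probability tending to one.

Condition on such an $L$ and take $k=\lfloor n^{1/9}\rfloor$. Cauchy's formula and Lemma 6 give

$$
\mathbb E\sup_{|z|\le1}\|T(GT)^k\|_F^2\le C\rho^{k+1}.
$$

Since $\|G\|\le n$ with probability tending to one, we also have $\sup_{|z|\le1}\|(GT)^{k+1}\|<1$ with probability tending to one. By (8), $\det\mathcal A=\det\Lambda\cdot\det(I-GT)$ then has no zero in the closed unit disc. ∎

## Appendix D: Proof of Theorem 3

Let $m_n(z)=N^{-1}\operatorname{tr}(I-z\tilde F)^{-1}$, so that $D_n=N(2\operatorname{Re}m_n-1)$. By Lemma 5, $m_n$ is bounded for $|z|\le r_0$ on $\mathcal G_n$.

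### D.1. White Noise

The Yule–Walker roots are invariant under linear changes of coordinates, so take $\Sigma_0=I$. Let $\mathsf X$ be the $(n+d)\times p$ data matrix and $\mathsf C$ the cyclic lag matrix. Let $\mathsf P$ be the projection onto the range of

$$
\mathsf W=n^{-1}\sum_{i=1}^d\mathsf C^i\mathsf X\mathsf X'\mathsf C^{-i}.
$$

On $\mathcal G_n$, replacing the zero extension by the periodic extension changes $\tilde F$ by a matrix of bounded rank and norm. Hence $\operatorname{tr}\tilde F^j=\operatorname{tr}(\mathsf P\mathsf C^{-1})^j+O(1)$ for fixed $j\ge1$. The spectrum of $\mathsf W$ lies in $\{0\}\cup[c,C]$, so $\mathsf P$ is uniformly approximated by polynomials in $\mathsf W$.

The orthogonally invariant matrix $\mathsf X\mathsf X'/n$ is asymptotically free from the deterministic matrix $\mathsf C$ (Collins and Śniady 2006), and $\mathsf C$ converges in distribution to a Haar unitary. The limiting joint moments are therefore invariant under $\mathsf C\mapsto e^{i\theta}\mathsf C$. This map fixes $\mathsf W$ and multiplies the trace above by $e^{-ij\theta}$. It follows that $N^{-1}\operatorname{tr}\tilde F^j\to0$ in probability.

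Consequently $D_n/N\to1$ uniformly on the unit circle, in probability. Part (i) follows from Theorem 2 and the definition of $\kappa_n$. ∎

### D.2. A Common First-Order Coefficient

*Step 1: the limiting profile.* In the notation of Lemma 5, a bounded-rank comparison gives $pm_n=\operatorname{tr}R+O(1)$ on $\mathcal G_n$. So $m_n$ concentrates around its mean on that event. By Montel's theorem, every subsequence has a further subsequence along which $m_n$ converges in probability, uniformly on the closed disc, to a deterministic analytic function $m$. We have $m(0)=1$ and $\operatorname{Re}m\ge1/2$.

Fix $z\ne0$ and extract $\delta$ and $\sigma$ as before. In columns far from both ends of the sample, any limit $\rho_j$ of $\mathbb ER_{s+j,s}$ is bounded. By (15), it solves $\sum_l\sigma_{j-l}\rho_l=\delta_j$ on $\mathbb Z$. Wiener's lemma gives $\sum_j\rho_jw^j=\delta/\sigma$. Since $\operatorname{tr}\nabla R=p-\operatorname{tr}W^{-1}/n$, taking traces gives

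$$
\gamma m=\langle\delta/\sigma\rangle,\qquad\gamma=\langle(1-zw)\delta/\sigma\rangle. \tag{16}
$$

Here $\Gamma_0(j)=\alpha^{|j|}\Sigma_0/(1-\alpha^2)$, so $\delta(w)=\omega/|1-\alpha w|^2$ for a complex scalar $\omega$. Because $\sigma$ has winding number zero, we can factor

$$
|1-\alpha w|^2+\omega(1-zw)=b^{-1}(1-qw)(1-\alpha b/w),\qquad|q|<1,\quad|\alpha b|<1 .
$$

Comparing coefficients gives $q=b(\alpha+\omega z)$ and $\omega b(1-\alpha zb)=(1-b)(1-\alpha^2b)$. The two averages in (16) are $\omega b/(1-\alpha bq)$ and $(1-\alpha zb)$ times this number. Eliminating $q$ and $\omega$ yields

$$
m=\frac1{1-\alpha zb},\qquad\phi(b):=\frac1{1-b}+\frac1{1-\alpha^2b}=\frac1\gamma+\frac1{1-\alpha zb}. \tag{17}
$$

The function $b(z)=(1-1/m(z))/(\alpha z)$ is continuous on the closed disc. At $z=0$, the second equation has one root in $(0,1)$ and one in $(\alpha^{-1},\alpha^{-2})$. Since $|\alpha b(0)|\le1$, we have $b(0)\in(0,1)$.

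*Step 2: the profile is largest at $z=1$.* The series

$$
\phi(b)-\frac1{1-\alpha b}=1+\sum_{j\ge1}(1+\alpha^{2j}-\alpha^j)b^j \tag{18}
$$

has positive coefficients. It equals $1/\gamma$ at a unique $b_1\in(0,1)$. By (17), $\phi(b(0))<\phi(b_1)$, so $b(0)<b_1$. We claim that $|b(z)|\le b_1$ on the disc.

For $0<t<1$ and $|v|\le t$ with $v\ne t$, direct calculation gives

$$
\operatorname{Re}\Big(\frac1{1-t}-\frac1{1-v}\Big)^{-1}\ge\frac{1-t^2}{2t}, \tag{19}
$$

with equality when $|v|=t$.

Suppose that $b=b(z)$ has modulus $b_1$ for some $|z|<1$. By conjugation we may assume $\operatorname{Im}b\ge0$. Let $\zeta=\phi(b_1)-\phi(b)$. By (17), and by (19) with $t=\alpha b_1$, we have $\zeta\ne0$ and

$$
\operatorname{Re}\zeta^{-1}\ge\frac{1-\alpha^2b_1^2}{2\alpha b_1}>\frac{1-b_1^2}{2b_1}.
$$

On the other hand,

$$
\zeta^{-1}=\Big(\frac1{1-b_1}-\frac1{1-b}\Big)^{-1}\Big(1+\frac{\alpha^2(1-b_1)}{1-\alpha^2b_1}\cdot\frac{1-b}{1-\alpha^2b}\Big)^{-1}.
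$$

Both factors lie in the closed first quadrant, and the second has real part at most one. The equality case of (19) gives $\operatorname{Re}\zeta^{-1}\le(1-b_1^2)/(2b_1)$. This contradiction proves the claim.

By (17), the series (18) equals $1/\gamma$ at $b(1)$. Positivity of its coefficients forces $b(1)=b_1$. Hence $|m(z)|\le m(1)$ for every subsequential limit, and

$$
\max_wD_n(w)/p\ \to\ y:=\frac{1+\alpha b_1}{1-\alpha b_1}\qquad\text{in probability}.
$$

*Step 3: the threshold.* Put $k=(1+\alpha)/(1-\alpha)$. Then $y\in(1,k)$, and $y$ is strictly decreasing in $\gamma$. The equation for $b_1$ becomes

$$
\frac2\gamma-1=\frac{2y(k^2-1)}{k^2-y^2}-y .
$$

By Theorem 2, the posterior is stable when $\gamma y<1-2\gamma$, and unstable when the inequality is reversed. By the last display, $\gamma y<1-2\gamma$ is equivalent to

$$
\frac{y(3y^2+3y-2)}{y+3}>k^2 .
$$

The left side is increasing for $y\ge1$. It equals $1$ at $y=1$ and exceeds $k^2$ at $y=k$. There is therefore exactly one crossing, and there $1/\gamma=y+2$. Substituting $x=y+2$ gives (4). ∎
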